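# Density estimation under local differential privacy: a Hellinger oracle inequality for arbitrary linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be any $D$-dimensional linear space of square integrable functions, on any sample space. For a privacy level $\alpha\le1$, we construct a sequentially interactive locally private estimator whose squared Hellinger risk, at every density $f$, is at most a universal constant times $d^2(\sqrt f,V)+D\log^3n/(\alpha\sqrt n)$. Up to logarithms, Birgé's risk bound for linear models therefore survives privatisation once $n$ is replaced by $\sqrt{\alpha^2n}$. This is optimal in the worst case over $V$, again up to logarithms. The estimator also selects among tree-structured collections of models, and its variance term improves automatically where the density is large. Without interaction, the bound holds when $\sqrt f\in V$ but fails in general. We deduce nearly minimax rates when $\sqrt f$ has Besov or mixed smoothness of any order, in any dimension.

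## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$. Individual $i$ releases only a message $Y_i$, drawn from a kernel $Q_i(\cdot\mid X_i)$ that satisfies

$$Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')\quad\text{for all }A,x,x'.\tag{1}$$

The mechanism is *sequentially interactive* if $Q_i$ may depend on $Y_1,\dots,Y_{i-1}$, and *non-interactive* otherwise. Public randomness is allowed in both cases. We assume $\alpha\in(0,1]$ throughout and use the loss $h^2(f,\hat f)=\frac12\int(\sqrt f-\sqrt{\hat f})^2d\mu$.

A main attraction of this loss is that, for raw data, it reduces density estimation to approximation theory. For every $D$-dimensional subspace $V$ of $L^2(\mu)$, Birgé [Bir06] constructs an estimator such that

$$\mathbb E\,h^2(f,\hat f)\le C\{d^2(\sqrt f,V)+D/n\}\quad\text{for all }f.\tag{2}$$

Nothing is assumed about $f$, $V$ or $\mathcal X$.

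The private theory is much more specific. Rates for $L^q$ losses over Sobolev and Besov classes are given in [DJW18, BDKS20]. For the Hellinger loss, Sart [Sar23] proves an oracle inequality for dyadic histograms on $[0,1]$ and obtains rates for smoothness below $1$. He observes that his bound resembles (2) with sample size $\sqrt{\alpha^2n}$. A similar square root is the worst case for linear functionals [RS20]. More recently, Afzali, Ashtiani and Sabato [AAS26] treated univariate piecewise polynomials in total variation. Their bias term is a total variation distance, which the squared Hellinger distance does not control.

We ask whether Sart's observation is a property of histograms or a general law. The proof of (2) does not help. It runs tests between exponentially many candidates, and private selection among $M$ arbitrary candidates needs at least of order $M$ individuals [GKK+20].

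We show that the law is general. For every $V$ there is a sequentially interactive procedure such that

$$\mathbb E\,h^2(f,\hat f)\le C\Big\{d^2(\sqrt f,V)+\frac{D\log^3n}{\alpha\sqrt n}\Big\}\quad\text{for all }f,\tag{3}$$

with $C$ universal. The functions of $V$ need not be bounded, smooth or localised, and $f$ may vanish or be unbounded. Theorem 2 strengthens (3) in two ways: the variance term adapts to $f$, and the model is selected from a tree.

Interaction cannot be removed from (3), as Proposition 6 shows. We do not claim that the powers of $\log n$ are optimal, and our numerical constants are not meant for practical use.

Our procedure is a gradient iteration with a data-driven weight. The weight is built in the spirit of spectral filtering in robust mean estimation [DKK+16]. The closest version is that of [DKPP22], which sketches matrix powers on fresh batches of data; see also the noisy power method of [HP14]. Two difficulties are specific to our problem. Points that look like outliers may carry the signal, so they cannot be discarded. Moreover, privacy forces us to clip the power iteration, and the clipping must not destroy its growth.

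We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the operator norm, $d$ for the $L^2$ distance, $|\cdot|$ for the Euclidean norm or the cardinality, and $\preceq$ for the order on symmetric matrices. Integrals are with respect to $\mu$ unless stated otherwise. Section 2 contains the procedure and the main theorem, Section 3 the minimax results, and Section 4 the proofs.

## 2. Privacy mechanism and estimation procedure

### 2.1. Privacy mechanism

We use a Gaussian variant of the vector mechanism of [DJW18]. Let $a=\tanh(\alpha/2)$, so that $a\ge0.46\,\alpha$. For $z$ in the unit ball of $\mathbb R^D$, let $P_z$ be the law with density

$$y\mapsto1+a|z|\operatorname{sign}\langle y,z\rangle$$

with respect to $\mathcal N(0,\mathrm{Id})$.

**Proposition 1.** *Let $z_1,\dots,z_J$ be measurable maps from $\mathcal X$ to Euclidean unit balls, at most one of which is non-zero at each point. Releasing independent draws from $P_{z_1(X)},\dots,P_{z_J(X)}$ satisfies (1). Moreover, if $Y\in\mathbb R^D$ has conditional law $P_{z(X)}$, then for all $u$,*

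$$\mathbb EY=a\sqrt{2/\pi}\;\mathbb E z(X),\qquad\mathbb E|Y|^2=D,\qquad\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le e^{|u|^2}.$$

### 2.2. Collection of models

Consider $H\ge1$ finite measurable partitions of $\mathcal X$, each finer than or equal to the preceding one. A *node* $\lambda$ consists of a level $j\le H$ and a cell $I_\lambda$ of the $j$th partition. Let $\mathcal T$ be the set of nodes.

Each node carries a finite-dimensional space $V_\lambda\ne\{0\}$ of $L^2$ functions vanishing outside $I_\lambda$. Our only assumption is that $v\mathbf 1_{I_{\lambda'}}\in V_{\lambda'}$ whenever $v\in V_\lambda$, the node $\lambda'$ is deeper than $\lambda$, and $I_{\lambda'}\subset I_\lambda$.

Let $\mathcal M$ be the collection of sets $m\subset\mathcal T$ whose cells partition $\mathcal X$, and put $V_m=\bigoplus_{\lambda\in m}V_\lambda$. For $m,m'\in\mathcal M$, we form $m\vee m'\in\mathcal M$ by keeping at each point the deeper of the two nodes. Then

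$$m\vee m'\subset m\cup m',\qquad V_m\subset V_{m\vee m'}.\tag{4}$$

This framework includes a single arbitrary model ($H=|\mathcal T|=1$), any nested sequence of models (all cells equal to $\mathcal X$), and piecewise polynomials on adaptive dyadic partitions.

We now define the variance term of a space $V$ of dimension $D$. Let $\Phi=(\varphi_1,\dots,\varphi_D)^\top$ be an orthonormal basis. We identify $v\in V$ with its coordinates, so that $v(x)=\langle v,\Phi(x)\rangle$. For a positive definite matrix $\Sigma$, put $\sigma_\Sigma=(\Phi^\top\Sigma\Phi)^{1/2}$. For a function $w\ge0$ with $\|w\|\le1$, set

$$\upsilon(w,V)=\min_{\Sigma\succ0}\Big\{\|(\sigma_\Sigma-w)_+\|^2+\frac{\operatorname{tr}\Sigma^{-1}}N\Big\},\tag{5}$$

where $N$ is given in (6) below. The first term is the cost of raising $w$ to the floor $\sigma_\Sigma$. The second is the privacy noise incurred above this floor. Optimising over $\Sigma$ is akin to choosing a factorisation mechanism [ENU20].

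The criterion is strictly convex with compact sublevel sets. Its minimiser is therefore unique and depends continuously on $w$.

### 2.3. Estimation procedure

Let $\Lambda=2^{21}$ and $\theta=2^{-17}$. For a constant $\kappa>0$, set

$$T=\lceil\kappa\log(n|\mathcal T|)\rceil,\qquad k=2^{16}T,\qquad N=\frac{\alpha^2n}{30Hk^2T^4}.\tag{6}$$

Each level receives $kT^3$ batches of $n_0=\lfloor n/(HkT^3)\rfloor$ individuals, and all batches are disjoint.

We first describe the procedure at one node, writing $V=V_\lambda$. If $N<1$ or $D>2\sqrt N$, we ask nothing and set $\hat g_\lambda=0$, $\operatorname{pen}(\lambda)=1$. Otherwise we proceed as follows. All ratios are set to $0$ where $\Phi=0$.

**Queries.** Let $\Sigma\succ0$, and let $\psi$ be a function with $|\psi|\sigma_\Sigma\le\sqrt k$. Each individual of a fresh batch draws from $P_{z(X)}$, with $z=\psi\,\Sigma^{1/2}\Phi/\sqrt k$. If $\bar Y$ is the mean message, we estimate

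$$A(\psi)=\int\psi\,\Phi f\qquad\text{by}\qquad\hat A(\psi)=a^{-1}\sqrt{\pi k/2}\;\Sigma^{-1/2}\bar Y.$$

**Correction of a weight.** Given $\Sigma$ and a function $U\ge\sigma_\Sigma^2$, put $\Xi=\Sigma^{-1}/(TN)$ and $W_0=U$. At stage $j=1,\dots,T$, run $k$ independent chains $v_1,\dots,v_j$ in $V$, defined by

$$v_1=\zeta_1,\qquad v_{i+1}=\frac2\Lambda\hat A(\psi_i)+\zeta_{i+1},\qquad\psi_i=\frac{v_i}{W_i}\mathbf 1_{\{v_i^2\le kW_i\}}.\tag{7}$$

The $\zeta_i$ are fresh $\mathcal N(0,\Xi)$ vectors drawn by the statistician. Let $q_j$ be the average of the $k$ functions $v_j^2$, and put $W_j=W_{j-1}+q_j$. The *corrected weight* is $W_T$.

**Main iteration.** Start from $g_0=0$ and $F_0=|\Phi|^2$. For $t=0,\dots,T-1$:

1. Compute $\hat\upsilon_t=\upsilon(|g_t|,V)$ and the minimiser $\Sigma_t$ in (5). All queries of this step use $\Sigma_t$.
2. Let $F_{t+1}$ be the corrected weight obtained from $U_t=\max\{F_t/4,\ g_t^2,\ \sigma_{\Sigma_t}^2\}$.
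3. Let $g_{t+1}$ be the projection onto the unit ball of $V$ of
$$g_t+\theta^3\Big(\hat A\big(F_{t+1}^{-1/2}\big)-\int\frac{g_t|g_t|}{\sqrt{F_{t+1}}}\,\Phi\Big).$$

We return $\hat g_\lambda=g_T$ and $\operatorname{pen}(\lambda)=\sum_{t<T}(1-\theta^4)^{T-1-t}\hat\upsilon_t$.

Step 3 moves along the projection of $(f-g_t|g_t|)/\sqrt{F_{t+1}}$ onto $V$. The weight must be large enough to keep both the privacy noise and the part of $\sqrt f$ outside $V$ from being amplified. It must also stay small enough for the step to make progress. Step 2 achieves this balance.

At most $kT^3$ queries are made, and all satisfy $|\psi|\sigma_{\Sigma_t}\le\sqrt k$. The nodes of a level use the same batches in parallel. Since their cells are disjoint, Proposition 1 shows that the whole mechanism satisfies (1). It can be run in at most $T^3$ rounds.

**Selection.** We finish with a Lepski-type rule, as in [Sar23]. Put $\hat g_m=\sum_{\lambda\in m}\hat g_\lambda$, $\operatorname{pen}(m)=\sum_{\lambda\in m}\operatorname{pen}(\lambda)$ and

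$$\gamma(m)=\max_{m'\in\mathcal M}\big\{\|\hat g_m-\hat g_{m\vee m'}\|^2-\kappa\operatorname{pen}(m')\big\}.$$

Let $\hat m$ minimise $\gamma(m)+\kappa\operatorname{pen}(m)$. Our estimator is $\hat f=\hat g_{\hat m}^2/\max\{1,\|\hat g_{\hat m}\|^2\}$.

### 2.4. A non-asymptotic risk bound

**Theorem 2.** *There are universal constants $\kappa$ and $C$ with the following property. For all $n\ge3$, $\alpha\in(0,1]$, all collections of models as in Section 2.2 and all densities $f$, the sequentially interactive estimator above satisfies*

$$\mathbb E\,h^2(f,\hat f)\le C\min_{m\in\mathcal M}\Big\{d^2(\sqrt f,V_m)+\sum_{\lambda\in m}\upsilon(\sqrt f,V_\lambda)\Big\}.\tag{8}$$

Three choices of $\Sigma$ make the variance term explicit. First, $\Sigma=N^{-1/2}\mathrm{Id}$ gives, without any assumption,

$$\upsilon(w,V)\le2D/\sqrt N.\tag{9}$$

The sum in (8) is thus at most $2\dim(V_m)/\sqrt N$. For a single model, $N$ is of order $\alpha^2n/\log^6n$, and we obtain (3).

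Second, if $f\ge\varepsilon|\Phi|^2/D$, then $\Sigma=(\varepsilon/D)\mathrm{Id}$ gives

$$\upsilon(\sqrt f,V)\le D^2/(\varepsilon N).\tag{10}$$

For trigonometric polynomials with any symmetric set of frequencies, the condition reads $f\ge\varepsilon$. The acceleration under a lower bound found in [Sar23] is therefore general as well. The procedure does not need to know $\varepsilon$.

Third, let $V$ be spanned by $\mathbf 1_I$. Combining (9) with the choice $\Sigma=\mathbb P(X\in I)$ yields

$$\upsilon(\sqrt f,V)\le4d^2(\sqrt f\mathbf 1_I,V)+\frac2{N\max\{\mathbb P(X\in I),N^{-1/2}\}}.$$

For dyadic histograms of logarithmic depth, (8) then recovers the oracle inequality of [Sar23] up to logarithms. In that special case, Sart's procedure has smaller logarithmic factors, needs no interaction and allows $\alpha>1$.

## 3. Minimax rates

Let $\mathcal R(\mathcal F)$ denote the minimax risk over $\mathcal F$ for $h^2$. The infimum is over all estimators and all sequentially interactive mechanisms satisfying (1).

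### 3.1. Finite-dimensional models

The next bound is the Assouad argument of [Sar23], stated for general bumps.

**Proposition 3.** *Let $u_0,\dots,u_K$ be non-negative functions of norm $1$ with disjoint supports, and let $0<\eta\le\min\{1/K,1/(4\alpha\sqrt n)\}$. The class $\mathcal F$ of densities*

$$f_\epsilon=\Big(1-\eta\sum_{j=1}^K\epsilon_j\Big)u_0^2+\eta\sum_{j=1}^K\epsilon_ju_j^2,\qquad\epsilon\in\{0,1\}^K,$$

*satisfies $\mathcal R(\mathcal F)\ge K\eta/30$.*

When the model is exact, neither logarithms nor interaction are needed.

**Proposition 4.** *For every $D$-dimensional $V\subset L^2(\mu)$, there are a non-interactive mechanism and an estimator such that $\mathbb E\,h^2(f,\hat f)\le\min\{1,6D/(\alpha\sqrt n)\}$ whenever $\sqrt f\in V$.*

For $D\ge2$, the largest minimax risk of a class $\{f:\sqrt f\in V\}$ with $\dim V=D$ is therefore exactly of order $\min\{1,D/(\alpha\sqrt n)\}$. In particular, the variance term of (3) cannot be improved for all $V$ by more than a logarithmic factor.

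### 3.2. Smoothness classes

For any class $\mathcal F$, consider the Kolmogorov widths $w_D=\inf_{\dim V\le D}\sup_{f\in\mathcal F}d(\sqrt f,V)$. By (3),

$$\mathcal R(\mathcal F)\le C\inf_{D\ge1}\Big\{w_D^2+\frac{D\log^3n}{\alpha\sqrt n}\Big\}.$$

This covers, for instance, balls of reproducing kernel Hilbert spaces, with no condition on the eigenfunctions. Here are two cases where the rate is sharp and is attained adaptively.

**Proposition 5.** *Let $\mathcal X=[0,1]^q$ with Lebesgue measure. Fix $\alpha\in(0,1]$, $\beta>0$ and a large enough radius $R$. As $n\to\infty$, the following hold up to powers of $\log n$.*

1. *Let $\mathcal F$ be the class of densities for which the Fourier coefficients $c_\nu$ of $\sqrt f$ satisfy $\sum_{\nu\in\mathbb Z^q}|c_\nu|^2\prod_i(1+|\nu_i|)^{2\beta}\le R^2$. Then $\mathcal R(\mathcal F)$ is of order $(\alpha^2n)^{-\beta/(2\beta+1)}$.*
2. *Let $\mathcal F$ be the class of densities for which $\sqrt f$ has (quasi-)norm at most $R$ in $B^\beta_{p,\infty}$, where $p>0$ and $\beta>q(1/p-1/2)_+$. Then $\mathcal R(\mathcal F)$ is of order $(\alpha^2n)^{-\beta/(2\beta+q)}$.*

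*In each case $\hat f$ attains the rate without knowledge of $\beta$, $p$ or $R$, except for an upper bound on $\beta$ in the second case.*

The exponent in the first case does not depend on the dimension. If moreover $f\ge\varepsilon>0$, then (10) shows that the same estimator has risk at most $(\alpha^2n)^{-\beta/(\beta+1)}$, up to logarithms. The second case was obtained in [Sar23] for $q=1$ and $\beta<1$.

### 3.3. About interaction

The bias term of (3) is out of reach for non-interactive mechanisms. We show this by adapting the moment-matching argument of Dagan and Feldman [DF20].

**Proposition 6.** *Let $K\ge64$ be an integer and $q=7K^5$. Let $\mu$ be the uniform probability on $\{-1,1\}^q$ and $V$ the space of affine functions. If $n\le2^{K-3}$, then for every non-interactive mechanism and every estimator there is a density $f$ with*

$$d^2(\sqrt f,V)\le4/K^2\qquad\text{and}\qquad\mathbb E\,h^2(f,\hat f)\ge1/(100K).$$

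For $\alpha=1$ and $K^{15}\le n\le2^{K-3}$, the right-hand side of (3) is $O(K^{-2})$ at these densities. Non-interactive procedures thus lose a factor at least of order $D^{1/5}$.

## 4. Proofs

### 4.1. Proof of Proposition 1

The joint density of the messages with respect to the standard Gaussian law lies in $[1-a,1+a]$, and $(1+a)/(1-a)=e^\alpha$. This proves (1). The formula for the mean follows from rotation invariance.

Even functions have the same integral under $P_z$ as under $\mathcal N(0,\mathrm{Id})$. Hence $\mathbb E|Y|^2=D$ and, by Jensen's inequality,

$$\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le\mathbb Ee^{\langle u,Y\rangle}\,\mathbb Ee^{-\langle u,Y\rangle}\le(\mathbb E\cosh\langle u,Y\rangle)^2=e^{|u|^2}.\qquad\square$$

### 4.2. Proof of Theorem 2

Fix a node $\lambda$ and write $V=V_\lambda$, $s=\sqrt f\mathbf 1_{I_\lambda}$, $\delta=d(s,V)$ and $\upsilon=\upsilon(s,V)=\upsilon(\sqrt f,V)$. The core of the proof is the following statement.

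**Proposition 7.** *There is a universal $C_0$ such that, if $\kappa$ exceeds a universal constant, then with probability at least $1-1/(n|\mathcal T|)$,*

$$\|\hat g_\lambda-s\|^2\le C_0\big(\delta^2+\operatorname{pen}(\lambda)\big),\qquad\operatorname{pen}(\lambda)\le C_0(\delta^2+\upsilon).\tag{11}$$

We begin with some reductions. Since $\operatorname{tr}\Sigma=\|\sigma_\Sigma\|^2$, the minimiser in (5) satisfies

$$\operatorname{tr}\Sigma\le\big(1+\sqrt{\upsilon(w,V)}\big)^2,\qquad\operatorname{tr}\Sigma^{-1}\le N\upsilon(w,V).$$

If $D>2\sqrt N$, the inequality $D^2\le\operatorname{tr}\Sigma\operatorname{tr}\Sigma^{-1}$ forces $\upsilon\ge1$. If $D\le2\sqrt N$, then (9) gives

$$\operatorname{tr}\Sigma\le9,\qquad\operatorname{tr}\Sigma^{-1}\le4N,\tag{12}$$

and hence $\upsilon(w,V)\ge\operatorname{tr}\Sigma^{-1}/N\ge1/(9N)$.

In all cases $\upsilon\ge1/(9n)$. When $N<1$ or $D>2\sqrt N$, we have $\upsilon\ge1/9$ and (11) is immediate. We exclude these two cases from now on.

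We take $\kappa$ large, so that $T$ exceeds any given constant and $45TN\le n\le e^T$. Since $N\ge1$, we have $n_0\ge n/(2HkT^3)$, and so $\pi k/(a^2n_0)\le1/(TN)$. By Proposition 1, each query satisfies, conditionally on the past,

$$\mathbb E\hat A(\psi)=A(\psi),\qquad\mathbb Ee^{\langle u,\hat A(\psi)-A(\psi)\rangle}\le e^{u^\top\Xi u/2}.\tag{13}$$

**Lemma 1.** *Let $\Gamma\succ0$, and let $v$ be a random vector with $\mathbb Ee^{\langle u,v\rangle}\le e^{u^\top\Gamma u}$ for all $u$. For $u\ne0$, put $Z=\langle u,v\rangle/(u^\top\Gamma u)^{1/2}$. Then*

$$\mathbb EZ^2\le2,\qquad\mathbb P(|Z|>y)\le2e^{-y^2/4},\qquad\mathbb Ee^{|v|^2/(8\operatorname{tr}\Gamma)}\le\sqrt2.$$

*If moreover $\mathbb EZ^2\ge1$, then $\mathbb P(Z^2\ge1/2)\ge2^{-8}$.*

*Proof.* The first two bounds follow from $\mathbb Ee^{yZ}\le e^{y^2}$. Integrating the tail gives $\mathbb EZ^4\le64$, and the Paley–Zygmund inequality gives the last claim.

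With $G$ an independent standard normal variable, $\mathbb Ee^{Z^2/8}=\mathbb Ee^{GZ/2}\le\mathbb Ee^{G^2/4}=\sqrt2$. In an eigenbasis of $\Gamma$, the ratio $|v|^2/\operatorname{tr}\Gamma$ is a convex combination of variables of the form $Z^2$. Jensen's inequality gives the third bound. $\square$

**Lemma 2.** *If $B_1\succeq\dots\succeq B_T\succeq0$, then $\|B_T\cdots B_1\|\ge\|B_T\|^T$.*

*Proof.* We may assume $\rho=\|B_T\|>0$. Let $y_T$ be a unit top eigenvector of $B_T$, and put $y_{j-1}=B_jy_j$. For $B\succeq0$, Chebyshev's association inequality applied to the spectral measure of $y$ gives

$$\frac{\langle B^3y,y\rangle}{\langle B^2y,y\rangle}\ge\frac{\langle By,y\rangle}{\langle y,y\rangle}.$$

Thus applying $B$ does not decrease the Rayleigh quotient of $B$. Since $B_{j-1}\succeq B_j$, downward induction yields $\langle B_jy_j,y_j\rangle\ge\rho|y_j|^2$ for all $j$. Hence $|y_{j-1}|\ge\rho|y_j|$ and $|B_1\cdots B_Ty_T|\ge\rho^T$. Transposing concludes the proof. $\square$

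For a weight $W$, define $M(W)=\int\Phi\Phi^\top f/W$. This matrix decreases when $W$ increases. The next lemma shows that the correction reduces it while adding little mass.

**Lemma 3.** *Suppose that $\Sigma$ satisfies (12), that $U\ge\sigma_\Sigma^2$, and that $\|M(U)\|\le4\Lambda$. With probability at least $1-3e^{-T}$,*

$$\|M(W_T)\|\le\Lambda,\qquad\int(W_T-U)\le\Lambda\Big(\|(s-\sqrt U)_+\|^2+\frac{\operatorname{tr}\Sigma^{-1}}N\Big).$$

*Proof.* Put $B_j=2M(W_j)/\Lambda$, so that $8\,\mathrm{Id}\succeq B_1\succeq\dots\succeq B_T\succeq0$. Define

$$\Gamma_1=\Xi,\qquad\Gamma_{j+1}=B_j\Gamma_jB_j+\Xi,\qquad p_j=\Phi^\top\Gamma_j\Phi.$$

The matrix $\Gamma_j$ is determined before stage $j$. By (12), $\operatorname{tr}\Xi\le1$ and $\Xi\succeq\mathrm{Id}/(9TN)$. It follows that, for $j\le T$,

$$|\Phi|^2/W_j\le\|\Sigma^{-1}\|\le n,\qquad p_j/W_j\le64^Tn.\tag{14}$$

*Step 1: an ideal process.* Modify (7) by adding to $\hat A(\psi_i)$ the clipping bias $\beta_i=A(v_i/W_i-\psi_i)$. We study this ideal process, with its own weights, and return to the real one in Step 5.

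Since $A(v/W)=M(W)v$, the ideal chains satisfy $v_{i+1}=B_iv_i+\xi_{i+1}$, with $v_1=\xi_1$. By (13) and the presence of $\zeta_i$, each $\xi_i$ is conditionally centred, has conditional covariance at least $\Xi$, and has conditional Laplace transform at most $e^{u^\top\Xi u}$.

Condition on the stages before $j$, which fixes $B_1,\dots,B_{j-1}$. Each chain of stage $j$ then satisfies, for $i\le j$,

$$\mathbb E\langle u,v_i\rangle^2\ge u^\top\Gamma_iu,\qquad\mathbb Ee^{\langle u,v_i\rangle}\le e^{u^\top\Gamma_iu}.\tag{15}$$

*Step 2: comparison of $q_j$ and $p_j$.* Let $b=2^{-10}$, and fix $x$ with $\Phi(x)\neq0$. By Lemma 1, each of the $k$ chains satisfies $v_j^2(x)\ge p_j(x)/2$ with conditional probability at least $2^{-8}$. Chernoff's bound gives

$$\mathbb P\big(q_j(x)<bp_j(x)\big)\le e^{-k/2^{11}}=e^{-32T}.\tag{16}$$

Define

$$S=\sum_{j\le T}\int f\,\frac{p_j}{W_j}\mathbf 1_{\{q_j<bp_j\}}.$$

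By (14), (16) and Markov's inequality, $\mathbb P(S>1/(9N))\le Tn^264^Te^{-32T}\le e^{-T}$. Lemma 1 also gives $\mathbb P(\int q_j>16\operatorname{tr}\Gamma_j)\le(\sqrt2e^{-2})^k\le e^{-k}$. Hence, with probability at least $1-2e^{-T}$,

$$S\le\frac1{9N}\qquad\text{and}\qquad\int q_j\le16\operatorname{tr}\Gamma_j\quad\text{for all }j\le T.$$

We work on this event in Steps 3 and 4. Since $B_j^2\preceq8B_j$,

$$\operatorname{tr}\Gamma_{j+1}\le\frac{16}\Lambda\int\frac{fp_j}{W_j}+\operatorname{tr}\Xi.\tag{17}$$

*Step 3: the spectral bound.* As $q_T\le W_T$, we have $\int fp_T/W_T\le b^{-1}+S$. Thus (17) gives $\operatorname{tr}\Gamma_{T+1}\le2$.

On the other hand, $\Gamma_{T+1}\succeq\Pi\,\Xi\,\Pi^\top$ with $\Pi=B_T\cdots B_1$. By Lemma 2,

$$\|B_T\|^{2T}\le\|\Pi\|^2\le18TN\le4^T.$$

Hence $\|B_T\|\le2$, that is, $\|M(W_T)\|\le\Lambda$.

*Step 4: the added mass.* Write $Q=W_T-U$, $y=\int Q$ and $\tau=\operatorname{tr}\Sigma^{-1}/N$. Then $\tau=T\operatorname{tr}\Xi$ and $S\le\tau$. We sum (17) and use $q_j/W_j\le\log(W_j/W_{j-1})$ and $256/(\Lambda b)=1/8$. This gives

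$$y\le16\sum_{j\le T}\operatorname{tr}\Gamma_j\le\frac18\int f\log(1+Q/U)+17\tau.$$

On $\{s^2\le4U\}$, the integrand is at most $4Q$. On the complement, we use $\log(1+x)\le\sqrt x$ and $s\le2(s-\sqrt U)_+$. Since $Q$ is a sum of squares of elements of $V$, we have $\int fQ/U\le4\Lambda y$. With $\rho=\|(s-\sqrt U)_+\|$, the Cauchy–Schwarz inequality yields

$$\int f\log(1+Q/U)\le4y+4\rho\sqrt{\Lambda y}\le6y+2\Lambda\rho^2.$$

Therefore $y\le\Lambda\rho^2+68\tau\le\Lambda(\rho^2+\tau)$.

*Step 5: return to the real process.* Given the same past vectors, the real and ideal laws of $v_{i+1}$ are translates of each other by $2\beta_i/\Lambda$. Both are convolutions with $\mathcal N(0,\Xi)$. Their total variation distance is thus at most $|\Xi^{-1/2}\beta_i|\le\sqrt n\,|\beta_i|$.

By coupling step by step, the distance between the two processes is at most the sum of these quantities over fewer than $kT^2$ steps, averaged under the ideal law. Under that law, (15), (16) and $W_i\ge q_i$ give

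$$\mathbb P\big(v_i^2(x)>kW_i(x)\big)\le e^{-32T}+2e^{-kb/4}\le3e^{-16T}.$$

By (14), (15) and Lemma 1, we also have $\mathbb E[|\Phi|^2v_i^2/W_i^2]\le2n^264^T$ at every point. The Cauchy–Schwarz inequality and integration against $f$ give $\mathbb E|\beta_i|\le3ne^{-5T}$. The distance between the two processes is therefore at most $3kT^2n^{3/2}e^{-5T}\le e^{-T}$. $\square$

*Proof of Proposition 7.* Let $g^*$ be the orthogonal projection of $s$ onto $V$, and put

$$x_t=\|g_t-g^*\|,\qquad r_t^2=\|g_t-s\|^2=x_t^2+\delta^2,\qquad E_t=\|(\sqrt{F_t}-s)_+\|.$$

Let $\chi_t$ be the error of the query in step 3 of the main iteration. Initially $\|M(F_0)\|\le1$. If $\|M(F_t)\|\le\Lambda$, then $\|M(U_t)\|\le4\Lambda$, and Lemma 3 applies conditionally on the past. Also, $\sqrt{U_t}\ge|g_t|$ gives $\|(s-\sqrt{U_t})_+\|\le r_t$.

Using (13) and Lemma 1 for $\chi_t$, we obtain by induction that, for all $t<T$,

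$$\|M(F_{t+1})\|\le\Lambda,\qquad\int(F_{t+1}-U_t)\le\Lambda(r_t^2+\hat\upsilon_t),\qquad|\chi_t|^2\le\theta^4\hat\upsilon_t,\tag{18}$$

outside an event of probability at most $T(3e^{-T}+\sqrt2e^{-\theta^4T/8})$. This is at most $1/(n|\mathcal T|)$ for large $\kappa$. The rest of the argument is deterministic.

*The excess weight contracts.* We have $\|(\sigma_{\Sigma_t}-s)_+\|^2\le2\hat\upsilon_t+2r_t^2$. The definition of $U_t$ then gives

$$\|(\sqrt{U_t}-s)_+\|^2\le E_t^2/4+3r_t^2+2\hat\upsilon_t.$$

As $\sqrt{F_{t+1}}\le\sqrt{U_t}+\sqrt{F_{t+1}-U_t}$, it follows from (18) that

$$E_{t+1}^2\le E_t^2/2+3\Lambda(r_t^2+\hat\upsilon_t).\tag{19}$$

*The step makes progress.* On $\{\Phi\ne0\}$ we have $f=s^2$, and we may write

$$\frac{f-g_t|g_t|}{\sqrt{F_{t+1}}}=\omega\,(s-g_t),\qquad\frac{s+|g_t|}{2\sqrt{F_{t+1}}}\le\omega\le\frac{s+|g_t|}{\sqrt{F_{t+1}}}.$$

Set $\omega=0$ elsewhere. The direction of the step is $G+\chi_t$, with $G=\int\omega(s-g_t)\Phi$.

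By (18) and $F_{t+1}\ge g_t^2$, we have $\|\omega u\|\le2\sqrt\Lambda\|u\|$ for all $u\in V$. With $v=g^*-g_t$, this implies

$$|G|\le2\sqrt\Lambda\,r_t,\qquad\langle G,v\rangle\ge\int\omega v^2-2\sqrt\Lambda\,\delta x_t.$$

At a point where $\Phi\ne0$ and $\omega<\theta$, we have $s+|g_t|<2\theta\sqrt{F_{t+1}}$. In particular $\sqrt{F_{t+1}}\le2(\sqrt{F_{t+1}}-s)$ there, and so

$$|v|\le|s-g^*|+4\theta(\sqrt{F_{t+1}}-s)_+.$$

Consequently, $\int\omega v^2\ge\theta(x_t^2-2\delta^2-32\theta^2E_{t+1}^2)$.

Since $\|g^*\|\le1$, projection onto the unit ball does not increase the distance to $g^*$. Therefore

$$\begin{aligned}x_{t+1}^2&\le x_t^2-2\theta^3\langle G,v\rangle+2\theta^3x_t|\chi_t|+2\theta^6(|G|^2+|\chi_t|^2)\\&\le\big(1-\tfrac32\theta^4\big)x_t^2+64\theta^6E_{t+1}^2+12\theta^6\Lambda(r_t^2+\hat\upsilon_t)+\delta^2/2.\end{aligned}\tag{20}$$

Here we used $4\theta^3\sqrt\Lambda\,\delta x_t\le\theta^4x_t^2/4+16\theta^2\Lambda\delta^2$ and $2\theta^3x_t|\chi_t|\le\theta^4x_t^2/4+4\theta^6\hat\upsilon_t$.

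*Conclusion.* Put $Z_t=x_t^2+192\theta^6E_t^2$. Since $780\,\theta^2\Lambda\le1/4$, inequalities (19) and (20) give

$$Z_{t+1}\le(1-\theta^4)Z_t+\theta^4\hat\upsilon_t/4+\delta^2.\tag{21}$$

We have $Z_0\le1+D\le n$. For large $\kappa$,

$$2T(1-\theta^4/2)^{T-1}Z_0\le1/(9N)\le\min\{\upsilon,\operatorname{pen}(\lambda)\}.\tag{22}$$

Iterating (21) yields $Z_T\le2\operatorname{pen}(\lambda)+\theta^{-4}\delta^2$, which proves the first part of (11).

Next, (5) implies $\hat\upsilon_t\le2\upsilon+2r_t^2\le2\upsilon+2Z_t+2\delta^2$. Inserting this into (21) and iterating, we get

$$Z_t\le(1-\theta^4/2)^tZ_0+C(\delta^2+\upsilon).$$

Thus $\hat\upsilon_t\le2(1-\theta^4/2)^tZ_0+C'(\delta^2+\upsilon)$, with $C,C'$ universal. The definition of $\operatorname{pen}(\lambda)$ and (22) give the second part of (11). $\square$

*Proof of Theorem 2.* Fix $\kappa\ge2C_0$ large enough for Proposition 7. With probability at least $1-1/n$, (11) holds at every node. Work on this event, fix $m\in\mathcal M$, and put $L=d^2(\sqrt f,V_m)+\operatorname{pen}(m)$. By (4), for all $m'\in\mathcal M$,

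$$\|\hat g_{m\vee m'}-\sqrt f\|^2\le C_0\big(L+\operatorname{pen}(m')\big).$$

Since also $\|\hat g_m-\sqrt f\|^2\le C_0L$, we get $\gamma(m)\le4C_0L$. Hence

$$\begin{aligned}\|\hat g_{\hat m}-\sqrt f\|^2&\le2\big(\gamma(\hat m)+\kappa\operatorname{pen}(m)\big)+2C_0\big(L+\operatorname{pen}(\hat m)\big)\\&\le2\big(\gamma(m)+\kappa\operatorname{pen}(m)\big)+(2\kappa+2C_0)L\le9\kappa L.\end{aligned}$$

The second part of (11) bounds $L$ by a constant times the expression in braces in (8).

Taking the absolute value and projecting onto the unit ball do not increase the distance to $\sqrt f$. So $2h^2(f,\hat f)\le\|\hat g_{\hat m}-\sqrt f\|^2$. Finally, $h^2(f,\hat f)\le1$ always, and the complementary event contributes at most $1/n\le9\upsilon(\sqrt f,V_\lambda)$ for any $\lambda\in m$. $\square$

### 4.3. Proof of Proposition 3

We use the following result of [DJW18]. If two sampling laws are at total variation distance $\eta$, then under any sequentially interactive mechanism the Kullback–Leibler divergence between the laws of the messages is at most $4(e^\alpha-1)^2n\eta^2$.

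If $\epsilon$ and $\epsilon'$ differ in one coordinate, this divergence is at most $1$. By Pinsker's inequality, the laws of the messages are then within $1/\sqrt2$ in total variation.

On the support of $u_j$, the squared distances from $\sqrt{\hat f}$ to $0$ and to $\sqrt\eta\,u_j$ sum to at least $\eta/2$. Averaging over $\epsilon$ and summing over $j$ gives a risk of at least $K\eta(1-1/\sqrt2)/8\ge K\eta/30$. $\square$

### 4.4. Proof of Proposition 4

For $g\in V$, put $J(g)=\int g|g|\,\Phi/|\Phi|$. Let $u=g-g'$ with $g,g'\in V$. We use $(x|x|-y|y|)(x-y)\ge|x-y|^3/2$, Hölder's inequality and $\int|\Phi|^2=D$ to get

$$\langle J(g)-J(g'),u\rangle\ge\frac12\int\frac{|u|^3}{|\Phi|}\ge\frac{\|u\|^3}{2\sqrt D}.$$

Hence $\|g-g'\|^2\le2\sqrt D\,|J(g)-J(g')|$.

Let every individual use $z=\Phi/|\Phi|$, and put $\hat J=a^{-1}\sqrt{\pi/2}\,\bar Y$. By Proposition 1, $\mathbb E|\hat J-J(\sqrt f)|^2\le\pi D/(2a^2n)$. Let $\hat g$ minimise $|J(g)-\hat J|$ over the unit ball of $V$, and set $\hat f=\hat g^2$. Then $h^2(f,\hat f)\le1$ and

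$$h^2(f,\hat f)\le\tfrac12\|\hat g-\sqrt f\|^2\le2\sqrt D\,|\hat J-J(\sqrt f)|.$$

Taking expectations concludes the proof. $\square$

### 4.5. Proof of Proposition 5

*Upper bounds.* In the first case, take the nested spaces of trigonometric polynomials with frequencies in $\{\prod_i(1+|\nu_i|)\le K\}$, for $K=2^j\le n$. Such a space has dimension $O(K\log^{q-1}(2K))$ and squared bias at most $R^2K^{-2\beta}$. Apply (8) and (9) with $K\asymp N^{1/(4\beta+2)}$.

In the second case, take dyadic cubes with $H=\lceil\log^2n\rceil$ levels, and polynomials of a fixed degree larger than $\beta$. Then $N$ equals $\alpha^2n$ up to a power of $\log n$. We use the adaptive approximation theorem of [DY90]; see also [Aka12]. Under our condition on $\beta$, it provides for each $K$ a partition into $O(K)$ dyadic cubes on which piecewise polynomials approximate $\sqrt f$ in $L^2$ within $O(K^{-\beta/q})$, uniformly over the class.

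The class embeds in $B^{\beta'}_{2,\infty}$ with $\beta'=\beta-q(1/p-1/2)_+>0$. Merging the cubes that lie deeper than level $H$ therefore adds an error $O(2^{-H\beta'})$, which is negligible. Apply (8) and (9) with $K\asymp N^{q/(4\beta+2q)}$.

*Lower bounds.* In Proposition 3, let $u_0$ be a fixed smooth bump in one half of the cube. Let $u_1,\dots,u_K$ be normalised smooth bumps of side $\asymp K^{-1/q}$ in the other half. Take

$$K\asymp(\alpha^2n)^{q/(4\beta+2q)},\qquad\eta=cK^{-1-2\beta/q},$$

with $c$ small. The functions $\sqrt\eta\,u_j$ have height $O(K^{-\beta/q})$, so the $\sqrt{f_\epsilon}$ are bounded in $B^\beta_{p,\infty}$. The lower bound is of order $K\eta\asymp K^{-2\beta/q}$, as required.

For the first case, use the one-dimensional construction in the first coordinate. Its root densities are bounded in the periodic Sobolev space of order $\beta$. For integer $\beta$ this follows from the disjoint supports, and for other $\beta$ by interpolation. $\square$

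### 4.6. Proof of Proposition 6

For $\epsilon\in\{-1,1\}^q$ and $|\rho|\le1/2$, let $p_\rho(x)=\prod_i(1+\rho\epsilon_ix_i)$. Put $\rho_0=(Kq)^{-1/2}$. By Bernstein's inequality, every polynomial $P$ of degree at most $K$ satisfies

$$|P(\rho_0)-P(-\rho_0)|\le5K\rho_0\sup_{[-1/2,1/2]}|P|.$$

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(\rho_0)-P(-\rho_0)$ is represented by a signed measure $\nu_+-\nu_-$ on $[-1/2,1/2]$ of total variation at most $5K\rho_0$. Its two parts have the same mass $w\le\frac52K\rho_0\le K^{-2}$. Define the densities

$$f^\pm_\epsilon=\frac1{1+w}\Big(p_{\pm\rho_0}+\int p_\rho\,d\nu_\mp(\rho)\Big).$$

*Bias and separation.* We have $h^2(f^\pm_\epsilon,p_{\pm\rho_0})\le w\le K^{-2}$. Moreover, $\sqrt{p_{\pm\rho_0}}=\prod_i(c_0\pm c_1\epsilon_ix_i)$ with $c_0^2+c_1^2=1$ and $c_1^2\le\rho_0^2/2$. Its squared distance to $V$ is the probability that a binomial variable with parameters $(q,c_1^2)$ exceeds $1$, which is at most $1/(8K^2)$. Hence $d^2(\sqrt{f_\epsilon^\pm},V)\le4/K^2$.

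Also, $h^2(p_{\rho_0},p_{-\rho_0})=1-(1-\rho_0^2)^{q/2}\ge1/(4K)$. Since $K\ge64$, the triangle inequality gives $h^2(f^+_\epsilon,f^-_\epsilon)\ge1/(16K)$.

*Indistinguishability.* The Fourier–Walsh coefficient of $f_\epsilon^+-f_\epsilon^-$ at a set $B$ has the form $m_{|B|}\prod_{i\in B}\epsilon_i$. Here $m_j=0$ for $j\le K$, and $|m_j|\le2^{-K}$ otherwise. For $\epsilon$ uniform and any function $\phi$, Parseval's identity gives

$$\mathbb E_\epsilon\Big(\int\phi\,(f_\epsilon^+-f_\epsilon^-)\Big)^2\le4^{-K}\|\phi\|^2.$$

Condition on the public randomness and fix a point $x_0$. By (1), $Q_i(\cdot\mid x)$ has a density $\phi_y(x)\le e$ with respect to $Q_i(dy\mid x_0)$. Apply the last inequality to $\phi_y$ and integrate over $y$. The two laws of $Y_i$ are then at average total variation distance at most $e\,2^{-K-1}$.

Summing over $i$, we find an $\epsilon$ for which the two laws of the whole transcript are within $1/4$. Le Cam's two-point bound gives a risk of at least $\frac14\cdot\frac1{16K}\cdot\frac34\ge\frac1{100K}$ at one of $f^\pm_\epsilon$. $\square$

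## References

- [AAS26] M. Afzali, H. Ashtiani, S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.
- [Aka12] N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.* 21, 2012.
- [BDKS20] C. Butucea, A. Dubois, M. Kroll, A. Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26, 2020.
- [Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- [DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.
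- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- [DKPP22] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.
- [DY90] R. DeVore, X. M. Yu. Degree of adaptive approximation. *Math. Comp.* 55, 1990.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- [GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, H. Zhang. Locally private hypothesis selection. *COLT*, 2020.
- [HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- [RS20] A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48, 2020.
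- [Sar23] M. Sart. Density estimation under local differential privacy and Hellinger loss. *Bernoulli* 29, 2023.
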